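\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\M}{\mathsf{M}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ev}{{\boldsymbol{\varepsilon}}}
\newcommand{\lv}{{\boldsymbol{\lambda}}}
\newcommand{\g}{\tilde{\gamma}}
\newcommand{\define}{\triangleq}
\newcommand{\infl}[1]{i(X_0 \rightsquigarrow #1)}

\begin{document}

\title{Optimal Local Redaction under Correlation:\\ A Short Proof via One-Sided Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Massny, Bitar, Ye, and El Rouayheb that leakage-induced mechanisms are optimal among local redaction mechanisms for binary Markov data. Only one direction of the privacy constraint needs to be tracked, and in that direction the leakage of every local mechanism obeys an exact scalar recursion. Privacy and optimality both follow from this recursion in a few lines, with no structural results on optimal mechanisms and no classification of outputs. The proof also shows that every private local mechanism is dominated, in each redaction probability, by a private leakage-induced one.
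\end{abstract}

\section{Introduction}
Deleting a data sample does not erase what its neighbors say about it. When data are correlated, honoring a request to be forgotten can therefore require further deletions, and one would like to make as few of them as possible.

The guarantees of differential privacy weaken under correlation~\cite{nofreelunch}. Pufferfish privacy~\cite{pufferfish} and inferential privacy~\cite{inferential} account for it by bounding the likelihood ratio of the output under the possible values of the secret. Redaction mechanisms that see the whole dataset and achieve perfect privacy are studied in~\cite{genotypes,sst}. Local Redaction Mechanisms (LRMs), which decide on each sample in isolation, are studied in~\cite{threeregion}.

Massny, Bitar, Ye, and El Rouayheb~\cite{source} characterized the optimal LRM for binary Markov chains. It belongs to their family of leakage-induced mechanisms, and its parameters solve a deterministic Markov Decision Process (MDP). Their proof, the only one we know of, first brings an optimal mechanism into a normal form by an exchange argument. It then sorts the outputs by the first released sample, which gives a nonconvex program with constraints for each class. Finally, it transforms these constraints by a nested induction.

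Recursions for leakage along a Markov chain are older. Cao et al.~\cite{cao} give one for the two-sided leakage of differentially private releases. Its per-sample term is infinite for any redaction rule that sometimes releases its input, so it cannot tell such rules apart. Chakrabarti et al.~\cite{chakrabarti} use hidden Markov recursions to maximize a one-sided likelihood ratio for randomized response on a binary chain.

\paragraph*{Contributions}
We prove the main theorem of~\cite{source} by maximizing over the outputs \emph{first}. For an arbitrary LRM, we measure the one-sided leakage of each suffix of the output. These numbers satisfy a recursion of the kind used in~\cite{cao,chakrabarti}, and they supply the leakage vector of a mechanism that is at least as good. This observation replaces the normal form, the output classes, the nonconvex program, and the nested induction. The mechanisms and the functions $\g_t$ are those of~\cite{source}, as is the one-step expansion behind $\g_t$, which is applied there to one output at a time. Our other tools are the standard additivity and data-processing properties of the max-divergence~\cite{renyi}, which we verify where we use them.

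\section{Problem Setting and Definitions}
\label{sec:setting}

\paragraph*{Notation}
We write $\Y_{[t,n]} \define (Y_t,\dots,Y_n)$ and $\Y \define \Y_{[1,n]}$. Maxima over outputs range over those of positive probability. We use $p/0=\infty$ for $p>0$ and $-\log 0=\infty$.

\paragraph*{Problem formulation}
Let $X_0,X_1,\dots,X_n$ be a Markov chain on $\{0,1\}$, not necessarily stationary or time-homogeneous. As in~\cite{source}, consecutive samples are assumed to be dependent. The transition matrices are then nonsingular, so every $X_t$ depends on $X_0$ and takes both values with positive probability.

An LRM is given by numbers $q_t(x)\in[0,1]$ for $1\le t\le n$ and $x\in\{0,1\}$. Given the data, and independently for each $t$, it outputs the redaction symbol $Y_t=\star$ with probability $q_t(X_t)$, and $Y_t=X_t$ otherwise. Fix a budget $0\le\epsilon<\infty$.

\begin{definition}[Privacy]
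An LRM is \emph{private} if, for all $\y$, $x$, and $x'$,
\begin{equation}
\label{eq:privacy}
\Pr(\Y=\y \mid X_0=x)\le e^{\epsilon}\Pr(\Y=\y \mid X_0=x').
\end{equation}
Its \emph{leakage} is the least budget for which it is private.
\end{definition}

\begin{definition}[Utility]
The \emph{utility} of an LRM is
\begin{equation*}
\nu \define \frac1n\sum_{t=1}^n \Pr(Y_t=X_t).
\end{equation*}
A private LRM of maximum utility is \emph{optimal}.
\end{definition}

An LRM $q'$ \emph{dominates} an LRM $q$ if $q'_t(x)\le q_t(x)$ for all $t$ and $x$. Its utility is then at least that of $q$.

\paragraph*{Definitions}
The pointwise-influence~\cite{threeregion} is
\begin{equation*}
\infl{X_t=x}\define \left|\log\frac{\Pr(X_t=x\mid X_0=1)}{\Pr(X_t=x\mid X_0=0)}\right|.
\end{equation*}
Let $\tau$ be the first $t\ge1$ such that $\infl{X_t=x}\le\epsilon$ for some $x$. We assume that $\tau$ exists; otherwise, the first step in the proof of Lemma~\ref{lma:one-side} shows that a private LRM redacts everything.

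For $t\ge\tau$, the \emph{reference} of $X_t$ is $U_t\define X_0$ if $t=\tau$, and $U_t\define X_{t-1}$ if $t>\tau$. Put
\begin{align*}
a_t&\define\Pr(X_t=1\mid U_t=1),\\
b_t&\define\Pr(X_t=1\mid U_t=0).
\end{align*}
We are free to rename the two values of any sample. Call $0$ a value of $X_\tau$ of least pointwise-influence, so that
\begin{equation}
\label{eq:low}
\infl{X_\tau=0}\le\epsilon .
\end{equation}
Then name the values of $X_0,X_{\tau+1},\dots,X_n$, in this order, so that $a_t>b_t$ for all $t\ge\tau$. The values $1$ and $0$ of $X_t$ are now the $\hat{x}_t$ and $\check{x}_t$ of~\cite{source}. Finally, let $\ell_t\define\log(a_t/b_t)\in(0,\infty]$ and, for $s\in[0,\infty]$,
\begin{equation}
\label{eq:gamma}
\g_t(s)\define
\begin{cases}
\log\dfrac{e^{s}(1-b_t)-(1-a_t)}{a_t-e^{s}b_t} & \text{if } s<\ell_t,\\[1ex]
\infty & \text{otherwise.}
\end{cases}
\end{equation}

\section{Main Results}

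A \emph{leakage vector} $\ev=(\varepsilon_\tau,\dots,\varepsilon_n)$ has entries in $[0,\infty]$, and we set $\varepsilon_{n+1}\define0$. We call $\ev$ \emph{feasible} if
\begin{equation*}
\varepsilon_t\le\g_{t-1}(\varepsilon_{t-1})\quad\text{for } \tau+1\le t\le n.
\end{equation*}

\begin{definition}[Leakage-induced mechanism~\cite{source}]
\label{def:induced}
The mechanism $\M_\ev$ always redacts $X_1,\dots,X_{\tau-1}$. For $t\ge\tau$ it uses
\begin{equation*}
\bigl(q_t(1),q_t(0)\bigr)=
\begin{cases}
\bigl(1,\;e^{\varepsilon_{t+1}-\g_t(\varepsilon_t)}\bigr) & \text{if } \varepsilon_t<\ell_t,\\
(0,\,0) & \text{otherwise.}
\end{cases}
\end{equation*}
\end{definition}

\begin{theorem}
\label{thm:main}
Leakage-induced mechanisms have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\M_\ev$ is an LRM if and only if $\ev$ is feasible. It is then private whenever $\varepsilon_\tau\le\epsilon$, in particular when $\varepsilon_\tau=\epsilon$.
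\item Conversely, every private leakage-induced LRM is induced by a feasible vector with $\varepsilon_\tau\le\epsilon$.
\item Every private LRM is dominated by $\M_\ev$ for some feasible $\ev$ with $\varepsilon_\tau=\epsilon$. Among the feasible vectors with $\varepsilon_\tau=\epsilon$, a utility-maximizing $\ev^\star$ exists, and $\M_{\ev^\star}$ is an optimal LRM.
\end{enumerate}
\end{theorem}

This is~\cite[Theorem~1]{source}, with domination added. The privacy criterion is stated there with $\varepsilon_\tau=\epsilon$. As a necessary condition, that equality has to be relaxed as in~(ii), because a mechanism that leaves part of the budget unused is still private. The Appendix gives an example and compares the remaining conventions.

The MDP description of the tradeoff~\cite[Corollary~1]{source} follows. Define the rewards
\begin{equation*}
R_t(s,s')\define
\begin{cases}
\Pr(X_t=0)\bigl(1-e^{s'-\g_t(s)}\bigr) & \text{if } s<\ell_t,\\
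1 & \text{otherwise,}
\end{cases}
\end{equation*}
and the values $V_{n+1}\define0$ and, for $\tau\le t\le n$,
\begin{equation}
\label{eq:bellman}
V_t(s)\define\max_{s'\in[0,\g_t(s)]}\bigl[R_t(s,s')+V_{t+1}(s')\bigr].
\end{equation}

\begin{corollary}
\label{cor:tradeoff}
An optimal LRM has utility $\nu_\star=V_\tau(\epsilon)/n$.
\end{corollary}

\section{Optimal Local Redaction Mechanism}

For an arbitrary LRM and $\tau\le t\le n$, define the \emph{one-sided leakage}
\begin{equation}
\label{eq:lambda}
\lambda_t\define\log\max_{\y}
\frac{\Pr(\Y_{[t,n]}=\y\mid U_t=1)}{\Pr(\Y_{[t,n]}=\y\mid U_t=0)},
\end{equation}
and let $\lambda_{n+1}\define0$. Both distributions sum to one, so $\lambda_t\in[0,\infty]$. Section~\ref{sec:general} reduces privacy to a bound on $\lambda_\tau$. Section~\ref{sec:recursion} computes $\lambda_t$ from $\lambda_{t+1}$ and proves the theorem. Section~\ref{sec:mdp} derives the tradeoff.

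\subsection{Reduction to One Direction}
\label{sec:general}

\begin{lemma}
\label{lma:one-side}
An LRM is private if and only if it always redacts $X_1,\dots,X_{\tau-1}$ and $\lambda_\tau\le\epsilon$.
\end{lemma}
\begin{proof}
Suppose that a private LRM has $q_t(x)<1$. Sum the inequalities \eqref{eq:privacy} over the outputs with $y_t=x$ and cancel the factor $1-q_t(x)$. This gives $\infl{X_t=x}\le\epsilon$, so $t\ge\tau$.

Now let $X_1,\dots,X_{\tau-1}$ be always redacted. Then $\lambda_\tau\le\epsilon$ is exactly \eqref{eq:privacy} for $(x,x')=(1,0)$. The case $(x,x')=(0,1)$ holds automatically. Indeed,
\begin{equation*}
\Pr(X_\tau=z\mid X_0=0)\le e^{\epsilon}\Pr(X_\tau=z\mid X_0=1)
\end{equation*}
for $z=1$ because $b_\tau<a_\tau$, and for $z=0$ by \eqref{eq:low}. Multiply by $\Pr(\Y=\y\mid X_\tau=z)$ and sum over $z$, using that $\Y$ is independent of $X_0$ given $X_\tau$.
\end{proof}

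\subsection{Decomposition of the One-Sided Leakage}
\label{sec:recursion}

Define the \emph{cost} of sample $t$ as
\begin{equation*}
c_t\define
\begin{cases}
-\log q_t(0) & \text{if } q_t(1)=1,\\
\infty & \text{otherwise,}
\end{cases}
\end{equation*}
and let
\begin{equation*}
\varphi_t(d)\define\log\frac{a_te^{d}+1-a_t}{b_te^{d}+1-b_t},
\qquad \varphi_t(\infty)\define\ell_t .
\end{equation*}
Since $a_t>b_t$, the function $\varphi_t$ is an increasing bijection from $[0,\infty]$ to $[0,\ell_t]$. Solving $\varphi_t(d)=s$ for $d$ gives \eqref{eq:gamma}, so its inverse on $[0,\ell_t]$ is $\g_t$. In particular, $\g_t\ge0$.

\begin{lemma}[Scalar recursion]
\label{lma:recursion}
Every LRM satisfies, for $\tau\le t\le n$,
\begin{equation}
\label{eq:recursion}
\lambda_t=\varphi_t(c_t+\lambda_{t+1}).
\end{equation}
Hence, for every $s\in[0,\infty]$,
\begin{equation}
\label{eq:budget}
\lambda_t\le s\iff c_t+\lambda_{t+1}\le\g_t(s).
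\end{equation}
\end{lemma}
\begin{proof}
Let $r(\y)$ be the ratio in \eqref{eq:lambda} with $X_t$ in place of $U_t$. To maximize $r$, it suffices to consider the outputs that are possible under $X_t=1$. Given $X_t$, the outputs $Y_t$ and $\Y_{[t+1,n]}$ are independent. So $r$ is a product of two positive factors, which can be maximized separately.

The factor for $Y_t$ has maximum $e^{c_t}$: if $q_t(1)<1$, the output $1$ has ratio $\infty$, and if $q_t(1)=1$, the only output to consider is $\star$, with ratio $1/q_t(0)$. The factor for $\Y_{[t+1,n]}$ has maximum $e^{\lambda_{t+1}}$ by definition. Thus $\max_\y r(\y)=e^{c_t+\lambda_{t+1}}$.

Given $X_t$, the suffix $\Y_{[t,n]}$ is independent of $U_t$. The ratio in \eqref{eq:lambda} therefore equals
\begin{equation*}
\frac{a_t\,r(\y)+1-a_t}{b_t\,r(\y)+1-b_t},
\end{equation*}
read as $a_t/b_t$ when $r(\y)=\infty$. This increases with $r(\y)$, which proves \eqref{eq:recursion}. For $s<\ell_t$, inverting $\varphi_t$ gives \eqref{eq:budget}. For $s\ge\ell_t$, both sides of \eqref{eq:budget} are true.
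\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Feasibility says exactly that the numbers $q_t(0)$ in Definition~\ref{def:induced} are at most one. For feasible $\ev$, both cases of that definition give $c_t+\varepsilon_{t+1}=\g_t(\varepsilon_t)$. By \eqref{eq:budget}, $\lambda_{t+1}\le\varepsilon_{t+1}$ then implies $\lambda_t\le\varepsilon_t$. Starting from $\lambda_{n+1}=\varepsilon_{n+1}=0$, we obtain
\begin{equation}
\label{eq:below}
\lambda_t\le\varepsilon_t\quad\text{for } \tau\le t\le n.
\end{equation}
If $\varepsilon_\tau\le\epsilon$, Lemma~\ref{lma:one-side} shows that $\M_\ev$ is private.

(ii) Let $\M_\ev$ be a private LRM and $\lv=(\lambda_\tau,\dots,\lambda_n)$ its one-sided leakages. If $\varepsilon_t\ge\ell_t$, then $c_t=\infty$ and $\lambda_t=\ell_t$. Otherwise $\lambda_t<\ell_t$ by \eqref{eq:below}, and \eqref{eq:recursion} gives $c_t=\g_t(\lambda_t)-\lambda_{t+1}$. Hence $\M_\lv=\M_\ev$. So $\lv$ is feasible by~(i), and $\lambda_\tau\le\epsilon$ by Lemma~\ref{lma:one-side}.

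(iii) Take any private LRM $q$, with costs $c_t$ and one-sided leakages $\lambda_t$, and set
\begin{equation*}
\ev\define(\epsilon,\lambda_{\tau+1},\dots,\lambda_n).
\end{equation*}
By Lemma~\ref{lma:one-side}, $q$ agrees with $\M_\ev$ before $\tau$, and $\lambda_\tau\le\epsilon$. So \eqref{eq:budget} with $s=\varepsilon_t$ gives
\begin{equation*}
c_t+\varepsilon_{t+1}\le\g_t(\varepsilon_t)\quad\text{for } \tau\le t\le n.
\end{equation*}
As $c_t\ge0$, the vector $\ev$ is feasible. If $\varepsilon_t\ge\ell_t$, then $\M_\ev$ never redacts $X_t$. If $\varepsilon_t<\ell_t$, then $c_t$ is finite, so
\begin{equation*}
q_t(1)=1,\qquad q_t(0)=e^{-c_t}\ge e^{\varepsilon_{t+1}-\g_t(\varepsilon_t)}.
\end{equation*}
Thus $\M_\ev$ dominates $q$.

By \eqref{eq:privacy}, the private LRMs form a closed subset of $[0,1]^{2n}$. It contains the LRM that redacts everything, and $\nu$ is continuous, so an optimal LRM exists. It is dominated by $\M_{\ev^\star}$ for some feasible $\ev^\star$ with $\varepsilon^\star_\tau=\epsilon$. All feasible vectors with $\varepsilon_\tau=\epsilon$ induce private LRMs by~(i). Hence $\ev^\star$ maximizes the utility among them, and $\M_{\ev^\star}$ is optimal.
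\end{proof}

\subsection{Characterization of the Tradeoff}
\label{sec:mdp}

Relation \eqref{eq:budget} explains the MDP. A bound $s$ on the leakage about $U_t$ amounts to a bound $\g_t(s)$ on the leakage about $X_t$, which is split between the cost of sample $t$ and the later samples.

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
For feasible $\ev$ and $t\ge\tau$, the mechanism $\M_\ev$ releases $X_t$ with probability $R_t(\varepsilon_t,\varepsilon_{t+1})$. Unroll the Bellman recursion \eqref{eq:bellman}~\cite{bellman}, with suprema in place of maxima, and note that $s'=0$ is a best choice at $t=n$. This shows that $V_t(s)$ is the supremum of $\sum_{k=t}^nR_k(\varepsilon_k,\varepsilon_{k+1})$ over the feasible tails $(\varepsilon_t,\dots,\varepsilon_n)$ with $\varepsilon_t=s$. By Theorem~\ref{thm:main}(iii), $V_\tau(\epsilon)=n\nu_\star$. All the suprema are attained, because the proofs of (i) and (iii) apply to the samples $t,\dots,n$ with the closed constraint $\lambda_t\le s$ in place of privacy.
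\end{proof}

\section{Discussion and Conclusion}

The structure that~\cite{source} establishes at the start now comes out at the end. The utility is strictly decreasing in every $q_t(x)$, so an optimal LRM equals the private mechanism that dominates it. Thus \emph{every} optimal LRM is leakage-induced. Moreover, once $c_t=\infty$, \eqref{eq:recursion} gives $\lambda_t=\ell_t$ whatever happens later, so an optimal LRM releases all later samples.

The domination argument does not involve $\nu$. Leakage-induced mechanisms therefore suffice for any utility that is nonincreasing in the redaction probabilities. The two lemmas also decide whether a given LRM is private in $O(n)$ arithmetic operations.

The proof relies on the binary alphabet, for which the likelihood ratio about $U_t$ is a monotone function of a single likelihood ratio about $X_t$. We do not address larger alphabets or a closed-form solution of the MDP.

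\section*{Statement of AI Use}
This note was prepared by Claude, an AI system made by Anthropic.

\appendix[Comparison with the Original Statement]

Our statement differs from that of~\cite{source} in four details. The proofs above do not depend on this comparison. Both examples below use the chain of~\cite[Example~1]{threeregion}, in which
\begin{align*}
\Pr(X_t=1\mid X_{t-1}=1)&=\tfrac12,\\
\Pr(X_t=1\mid X_{t-1}=0)&=\tfrac14 .
\end{align*}
The values $1$ and $0$ of $X_1$ have pointwise-influence $\log2$ and $\log\frac32$, respectively.

\paragraph*{The equality $\varepsilon_\tau=\epsilon$}
Let $n=1$, $\epsilon=\log\frac74$, and $\varepsilon_1=\log\frac53$. Then $\M_\ev$ has $q_1(1)=1$, $q_1(0)=\frac19$, and leakage $\log\frac53$. It is private although $\varepsilon_\tau\ne\epsilon$.

The equality instead describes when the whole budget is used. Let $\ev$ be feasible with $\varepsilon_t\le\ell_t$ for all $t$. Then \eqref{eq:recursion} turns the induction for \eqref{eq:below} into a chain of equalities, so $\lambda_\tau=\varepsilon_\tau$. The leakage in the other direction is at most $\infl{X_\tau=0}$, by the last step in the proof of Lemma~\ref{lma:one-side} with this number in place of $\epsilon$. If this number is less than $\epsilon$, as in~\cite{source}, then $\M_\ev$ has leakage exactly $\epsilon$ if and only if $\varepsilon_\tau=\epsilon$.

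\paragraph*{The definition of $\tau$}
In~\cite{source}, $\tau$ is defined by a strict inequality. The two definitions agree unless some pointwise-influence equals $\epsilon$, and at such a tie optimality can fail with the strict one. Let $n=2$ and $\epsilon=\log\frac32$. The strict inequality gives $\tau=2$, so $X_1$ is always redacted and $\nu\le\frac12$. With our definition $\tau=1$, and $\ev=(\log\frac32,\log2)$ is feasible because $\g_1(\log\frac32)=\log5$. The private mechanism $\M_\ev$ has $q_1(0)=\frac25$ and always releases $X_2$, so $\nu>\frac12$.

\paragraph*{The step $t=\tau$}
In~\cite{source}, $\gamma_\tau$ is the negative logarithm of the larger of two fractions. At $\varepsilon_\tau=\epsilon$ with $\infl{X_\tau=0}<\epsilon<\ell_\tau$, one of them is $e^{-\g_\tau(\epsilon)}>0$ and the other is
\begin{equation*}
\frac{b_\tau-e^{\epsilon}a_\tau}{e^{\epsilon}(1-a_\tau)-(1-b_\tau)}<0 .
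\end{equation*}
So that definition agrees with \eqref{eq:gamma}, and the rule $q_\tau(1)=1$ of~\cite{source} agrees with Definition~\ref{def:induced}. The case $\epsilon\ge\ell_\tau$ is set aside there as trivial, and is included here.

\paragraph*{Infinite entries}
We allow $\varepsilon_t=\infty$ only so that a sample with $b_t=0$, and hence $\ell_t=\infty$, can be released in full. If all $b_t$ are positive, the vectors constructed in the proof of Theorem~\ref{thm:main} are finite, because $\lambda_t\le\ell_t<\infty$.

\end{document}
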